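# A Short Proof of Oracle Efficiency for the Bivariate Spline Mean Estimator of Longitudinal Imaging Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hu and Li (2024) studied images that follow a functional moving average and are observed with noise on a dense regular grid in a polygonal domain. Under smoothness, moment and mesh conditions, they showed that the bivariate spline estimator of the mean function is oracle efficient and yields simultaneous confidence corridors (SCCs). We give a short proof under conditions implied by theirs. As in their paper, the corridors need a positive long-run variance. One deterministic inequality, obtained from a geometric series, bounds the spline fit by finitely many local averages of the data. Dominated convergence and Bernstein's inequality then give oracle efficiency. No Gaussian coupling or chaining is used, and second moments of the principal component scores suffice.

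*Key words and phrases:* Bivariate splines, Functional moving average, Imaging data, Oracle efficiency, Simultaneous confidence corridor.

## 1. Introduction

Sequences of images, such as hourly maps of sea surface temperature, are dependent in time, noisy at each pixel, and often supported on regions with ragged boundaries or holes. A basic task is to estimate their mean surface and enclose it in a simultaneous confidence corridor (SCC). An estimator is called oracle efficient if it differs uniformly by $o_p(n^{-1/2})$ from the average of the $n$ noise-free images. Inference for it then reduces to inference for that average.

Cao, Yang and Todem (2012) proved oracle efficiency of spline estimators for independent curves, and Li and Yang (2023) treated functional moving averages. Wang et al. (2020) constructed SCCs for independent images with bivariate splines over triangulations. Hu and Li (2024), henceforth HL, allowed both temporal dependence and complicated domains. Their theory rests on Gaussian strong approximation of the innovations and of the errors in every image. It involves an ordering of the pixels and two growing truncation levels.

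Other work studies linear smoothers directly. Degras (2011) obtained a uniform central limit theorem for local linear estimators. Berger, Hermann and Holzmann (2023) treated general linear smoothers of the averaged data, for independent fields on a cube. They bound the noise by Dudley's entropy inequality, with a further Gaussian approximation for heavier tails. Their weights must be locally supported, which least squares spline weights are not in general. Cai and Hu (2024) proved an oracle property for B-splines, with independent curves on an interval. Bastian and Kutta (2026) used high-dimensional Gaussian approximation to build bands for partially observed functional time series.

We reprove the main result of HL, their Theorem 2, together with their Theorem 1 and Corollary 1. We keep their setting of a common regular grid and quasi-uniform triangulations, and we cover their whole parameter range. The key step is Lemma 1, which bounds the supremum of a spline fit by a maximum of $O(N)$ local averages, where $N$ is the number of pixels. This one inequality controls the bias, the random field and the noise. The field term is summed over its principal components in $L^1$, so no truncation level has to grow with $n$. The noise is averaged over time first, so a single union bound replaces the coupling of each image. From spline theory we quote only the approximation order and the existence of a stable local basis. The stability of the least squares fit is proved here.

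The individual devices have precedents. The three-term error decomposition is that of Cao, Yang and Todem (2012) and Berger, Hermann and Holzmann (2023). Uniform stability of spline projections was established by von Golitschek and Schumaker (2002) and Huang (2003). Our proof of it adapts the idea of Demko, Moss and Smith (1984) of approximating the inverse of a sparse matrix by polynomials in that matrix. Replacing a linear process by its innovations is classical; see Phillips and Solo (1992). Our contribution is to combine these into a short, complete argument. Our description of HL is based on their main text (manuscript SS-2021-0415, whose numbering we use), not on their supplement.

Section 2 sets out the model and the estimator. Section 3 gives the conditions and the results, and Section 4 concludes. All proofs are in the Appendix.

## 2. Model and Estimation Method

### 2.1 Functional moving average model

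Let $\Omega\subset\mathbb R^2$ be a fixed compact polygonal domain with Lipschitz boundary, possibly with holes. Write $\|\cdot\|_\infty$ for the supremum norm on $\Omega$. At pixels $x_1,\dots,x_N\in\Omega$ one observes

$$Y_{t,i}=\eta_t(x_i)+\sigma(x_i)\varepsilon_{t,i},\qquad 1\le t\le n,\quad 1\le i\le N,$$

where the $\varepsilon_{t,i}$ are iid with mean $0$ and variance $1$. The images are

$$\eta_t=m+\sum_{k=1}^\infty\xi_{tk}\phi_k,\qquad \xi_{tk}=\sum_{j=0}^\infty a_{jk}\zeta_{t-j,k},\qquad \sum_{j=0}^\infty a_{jk}^2=1. \tag{2.1}$$

Here $m$ is the mean function and the $\phi_k$ are the rescaled principal components. The innovations $\zeta_{tk}$, $t\in\mathbb Z$, $k\ge1$, are uncorrelated with mean $0$ and variance $1$. Limits are taken as $N\to\infty$ with $n=n(N)\to\infty$.

### 2.2 Bivariate spline estimator

Let $\triangle$ be a triangulation of $\Omega$ with longest edge $h=|\triangle|$, and let $\rho_T$ be the inradius of $T\in\triangle$. The space $\mathcal S=S_d^r(\triangle)$ consists of the $C^r$ functions on $\Omega$ that are polynomials of degree at most $d$ on each triangle. For $v\in\mathbb R^N$, put

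$$\Pi v=\operatorname*{arg\,min}_{s\in\mathcal S}\sum_{i=1}^N\{v_i-s(x_i)\}^2 .$$

For a function $g$, $\Pi g$ is the fit to its pixel values. The spline estimator and the infeasible estimator are

$$\widehat m=n^{-1}\sum_{t=1}^n\Pi\big\{(Y_{t,i})_{i=1}^N\big\},\qquad \overline m=n^{-1}\sum_{t=1}^n\eta_t .$$

HL compute $\Pi$ from constrained Bernstein polynomials. The fit does not depend on the basis, so we are free to use another one in the proofs.

## 3. Main results

### 3.1 Technical assumptions

Put $K=Nh^2$, the order of the number of pixels per triangle, and $e_i=n^{-1/2}\sum_{t=1}^n\varepsilon_{t,i}$.

**(C1)** The pixels are the points in $\Omega$ of a rectangular lattice whose two spacings are of exact order $N^{-1/2}$.

**(C2)** $d\ge3r+2$, and $h\le\pi\rho_T$ for all $T\in\triangle$ and some constant $\pi$.

**(C3)** $m\in W^{d+1,\infty}(\Omega)$ and $n^{1/2}h^{d+1}\to0$.

**(C4)** The $\phi_k$ are continuous, $\sum_k\|\phi_k\|_\infty<\infty$, and $A:=\sup_k\sum_j|a_{jk}|<\infty$.

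**(C5)** $\sigma$ is bounded, and there are constants $b_N\to\infty$ with $b_N\log N=o(K)$ and $\mathbb P(\max_i|e_i|>b_N)\to0$.

**(C6)** For each fixed $\kappa$, the vector $n^{-1/2}\sum_{t=1}^n(\zeta_{t1},\dots,\zeta_{t\kappa})$ converges in law to $N(0,I_\kappa)$.

Condition (C1) spells out the dense regular grid that HL assume throughout. Under (C4), the first series in (2.1) converges uniformly almost surely, because $\mathbb E\sum_k|\xi_{tk}|\,\|\phi_k\|_\infty<\infty$.

**Proposition 1.** *In the model of HL, Assumptions (A4) and (A5) imply (C4) and (C6). Assumptions (A1)–(A6) imply (C2)–(C6).*

The parts of (A1)–(A6) that we need are restated in Section A.4.

**Remark 1.** The conditions can also be checked directly. Condition (C6) is the multivariate central limit theorem when the sequences $(\zeta_{tk})_{k\ge1}$ are iid over $t$. For (C5), suppose that $\sigma$ is bounded, that $\mathbb E|\varepsilon_{t,i}|^q\le C$ for some $q\ge2$, and that

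$$L_N:=N^{1-1/q}h^2/\log N\to\infty .$$

The Marcinkiewicz–Zygmund inequality bounds $\mathbb E|e_i|^q$, so Markov's inequality gives (C5) with $b_N=N^{1/q}L_N^{1/2}$. For the default mesh of HL, $h^{-1}\asymp N^{3/16}\log\log N$, a finite error variance is therefore enough.

### 3.2 Asymptotic properties of $\overline m$ and $\widehat m$

Let $A_k=\sum_{j\ge0}a_{jk}$, and let $U_1,U_2,\dots$ be iid $N(0,1)$. Under (C4), the series $W=\sum_kA_kU_k\phi_k$ converges uniformly almost surely. It defines a Gaussian element of $C(\Omega)$ with continuous covariance

$$G_\varphi(x,x')=\sum_kA_k^2\phi_k(x)\phi_k(x')=\sum_k\phi_k(x)\phi_k(x')\Big\{1+2\sum_{0\le j<j'}a_{jk}a_{j'k}\Big\}.$$

This is the function (3.11) of HL. When $G_\varphi(x,x)>0$ on $\Omega$, put $\varphi(x)=W(x)G_\varphi(x,x)^{-1/2}$. For $\alpha\in(0,1)$, let $Q_{1-\alpha}$ be the $(1-\alpha)$ quantile of $\|\varphi\|_\infty$, and let $z_{1-\alpha/2}$ be the $(1-\alpha/2)$ quantile of $N(0,1)$.

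**Theorem 1.** *Under (C4) and (C6), $n^{1/2}(\overline m-m)$ converges in law to $W$ in $C(\Omega)$. If also $G_\varphi(x,x)>0$ on $\Omega$, then*

$$\mathbb P\Big\{\sup_{x\in\Omega}n^{1/2}|\overline m(x)-m(x)|\,G_\varphi(x,x)^{-1/2}\le Q_{1-\alpha}\Big\}\to1-\alpha,$$

$$\mathbb P\Big\{n^{1/2}|\overline m(x)-m(x)|\,G_\varphi(x,x)^{-1/2}\le z_{1-\alpha/2}\Big\}\to1-\alpha,\qquad x\in\Omega .$$

The next theorem is the main result.

**Theorem 2.** *Under (C1)–(C5), and hence under Assumptions (A1)–(A6) of HL on their regular grid, $\widehat m$ is well defined for large $N$ and*

$$\sup_{x\in\Omega}n^{1/2}|\widehat m(x)-\overline m(x)|=o_p(1).$$

**Corollary 1.** *Assume (C1)–(C6) and $G_\varphi(x,x)>0$ on $\Omega$. Then*

$$\widehat m(x)\pm n^{-1/2}G_\varphi(x,x)^{1/2}Q_{1-\alpha},\qquad x\in\Omega,$$

*is an asymptotic $100(1-\alpha)\%$ SCC for $m$. Replacing $Q_{1-\alpha}$ by $z_{1-\alpha/2}$ gives asymptotic $100(1-\alpha)\%$ pointwise confidence intervals.*

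**Remark 2.** Positivity of $G_\varphi(x,x)$ is implicit in HL, whose statements divide by it. It does not follow from positivity of the marginal variance: $a_{0k}=-a_{1k}=2^{-1/2}$ gives $G_\varphi\equiv0$. Theorem 2 does not need it. Also, the sum over lags in their definition of $\varphi$ must start at $0$, as ours does, to agree with their (3.11).

## 4. Concluding Remarks

Oracle efficiency of $\widehat m$ follows from one deterministic bound on the least squares fit and two elementary probability estimates. The argument needs no derivatives of the $\phi_k$, no continuity of $\sigma$, and no independence between errors and images. Temporal dependence enters Theorem 2 only through the second moment bound in Lemma 2.

We have not revisited the other results of HL, on nonlinear processes and on estimating $G_\varphi$. Nor do we treat pixel locations that change with time.

## Appendix: Technical proofs

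Below, $c$ and $C$ are positive constants that do not depend on $n$, $N$ or $\triangle$ and may change from line to line. We write $\|s\|_T=\sup_{x\in T}|s(x)|$ and $\operatorname{dist}(g,\mathcal S)=\inf_{s\in\mathcal S}\|g-s\|_\infty$.

### A.1 Preliminaries

Condition (C2) bounds all angles of $\triangle$ away from zero, so the following two published facts apply.

**Fact 1** (Lai and Schumaker (1998); Lai and Schumaker (2007, Chapter 10)). *For $g\in W^{d+1,\infty}(\Omega)$,*

$$\operatorname{dist}(g,\mathcal S)\le Ch^{d+1}\max_{\nu+\mu=d+1}\|D_1^\nu D_2^\mu g\|_\infty .$$

**Fact 2** (Davydov and Schumaker (2002); Lai and Schumaker (2007, Chapter 11)). *There are a basis $B_1,\dots,B_p$ of $\mathcal S$ and triangles $T_1,\dots,T_p\in\triangle$, with centroids $y_1,\dots,y_p$, such that:*

*(a) each triangle occurs at most $\binom{d+2}{2}$ times in the list;*

*(b) $\|B_\ell\|_\infty\le C$, and $B_\ell(x)=0$ when $|x-y_\ell|>Ch$;*

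*(c) $|u_\ell|\le C\|s\|_{T_\ell}$ for every $s=\sum_\ell u_\ell B_\ell$.*

This is the basis dual to a stable local minimal determining set. The coefficient $u_\ell$ is one of the Bernstein–Bézier coefficients of $s$ on $T_\ell$, which is the source of (a) and (c).

Each triangle has diameter at most $h$ and area at least $ch^2$. Comparing areas and using (a), we see that

$$\text{a disc of radius }zh\text{ contains }y_\ell\text{ for at most }C(1+z)^2\text{ indices }\ell. \tag{A.1}$$

In particular, $p\le Ch^{-2}$.

Now assume (C1) and $K\to\infty$. Then, for large $N$, a disc of radius comparable to $h$ contains at most $CK$ pixels, and at least $cK$ if it lies in $\Omega$. By (b), the weights $w_{\ell i}=B_\ell(x_i)/K$ satisfy

$$\max_i|w_{\ell i}|\le C/K,\qquad\sum_i|w_{\ell i}|\le C. \tag{A.2}$$

**Lemma 1.** *Assume (C1), (C2) and $K\to\infty$. For large $N$, the map $\Pi$ is well defined and linear, and*

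$$\|\Pi v\|_\infty\le C\max_{1\le\ell\le p}\Big|\sum_{i=1}^Nw_{\ell i}v_i\Big|,\qquad v\in\mathbb R^N. \tag{A.3}$$

*Consequently, $\|\Pi g-g\|_\infty\le C\operatorname{dist}(g,\mathcal S)$ for every bounded $g$.*

*Proof.* The coefficient vector $u$ of $\Pi v$ solves the normal equations $\Gamma u=(\sum_iw_{\ell i}v_i)_{\ell\le p}$, where

$$\Gamma_{\ell\ell'}=K^{-1}\sum_iB_\ell(x_i)B_{\ell'}(x_i).$$

The entries of $\Gamma$ are bounded, by (b) and (A.2), and they vanish when $|y_\ell-y_{\ell'}|>Ch$. By (A.1), the absolute row sums are bounded. Hence all eigenvalues of $\Gamma$ are at most a constant $\Lambda$.

For a lower bound, take any $s=\sum_\ell u_\ell B_\ell$ and $T\in\triangle$, and let $x^*$ maximize $|s|$ on $T$. Markov's inequality states that a polynomial $f$ of degree at most $d$ satisfies $|f'|\le2d^2\max|f|$ on $[0,1]$. Applied along the segments from $x^*$, it gives

$$|s|\ge\|s\|_T/2\quad\text{on }x^*+(T-x^*)/(4d^2)\subset T .$$

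This smaller triangle contains an open disc of radius $ch$, and hence at least $cK$ pixels interior to $T$. Summing over $T$ and using (a) and (c),

$$u^\top\Gamma u=K^{-1}\sum_is(x_i)^2\ge c\sum_{T\in\triangle}\|s\|_T^2\ge\lambda\sum_\ell u_\ell^2$$

for a constant $\lambda\in(0,\Lambda)$. Thus $\Gamma$ is invertible, and $\Pi$ is well defined and linear.

The symmetric matrix $R=I-\Gamma/\Lambda$ has spectral norm at most $\mu=1-\lambda/\Lambda<1$, so

$$\Gamma^{-1}=\Lambda^{-1}\sum_{j\ge0}R^j .$$

Each row of $R^j$ has Euclidean norm at most $\mu^j$. Moreover, $(R^j)_{\ell\ell'}=0$ when $|y_\ell-y_{\ell'}|>Cjh$, so by (A.1) each row has at most $C(1+j)^2$ nonzero entries. The Cauchy–Schwarz inequality now gives

$$\max_\ell\sum_{\ell'}|(\Gamma^{-1})_{\ell\ell'}|\le C\sum_{j\ge0}(1+j)\mu^j\le C .$$

Also $\|\sum_\ell u_\ell B_\ell\|_\infty\le C\max_\ell|u_\ell|$, by (b) and (A.1). These two bounds prove (A.3).

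Finally, (A.2) and (A.3) give $\|\Pi g\|_\infty\le C\|g\|_\infty$. The last claim follows because $\Pi g-g=\Pi(g-s)-(g-s)$ for every $s\in\mathcal S$. ∎

Put $X_{nk}=n^{-1/2}\sum_{t=1}^n\xi_{tk}$, so that

$$n^{1/2}(\overline m-m)=\sum_kX_{nk}\phi_k. \tag{A.4}$$

**Lemma 2.** *Under (C4), $\mathbb EX_{nk}^2\le A^2$ for all $n$ and $k$. For each $k$, $X_{nk}-A_kn^{-1/2}\sum_{t=1}^n\zeta_{tk}\to0$ in $L^2$.*

*Proof.* Fix $k$ and put $V_j=n^{-1/2}\sum_{t=1}^n\zeta_{t-j,k}$, so that $X_{nk}=\sum_ja_{jk}V_j$. The innovations are orthonormal, so $\mathbb EV_j^2=1$ and $\mathbb E(V_j-V_0)^2=2\min(j/n,1)$. The triangle inequality in $L^2$ gives the first claim. It also gives

$$\{\mathbb E(X_{nk}-A_kV_0)^2\}^{1/2}\le\sum_j|a_{jk}|\{2\min(j/n,1)\}^{1/2},$$

which tends to $0$ by dominated convergence. ∎

### A.2 Proof of Theorem 1

For fixed $\kappa$, Lemma 2 and (C6) show that $\sum_{k\le\kappa}X_{nk}\phi_k$ converges in law to $\sum_{k\le\kappa}A_kU_k\phi_k$ in $C(\Omega)$. The remainders satisfy, uniformly in $n$,

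$$\mathbb E\Big\|\sum_{k>\kappa}X_{nk}\phi_k\Big\|_\infty+\mathbb E\Big\|\sum_{k>\kappa}A_kU_k\phi_k\Big\|_\infty\le2A\sum_{k>\kappa}\|\phi_k\|_\infty ,$$

and the right side tends to $0$ as $\kappa\to\infty$. By the usual approximation theorem for weak convergence (Billingsley (1999, Theorem 3.2)), (A.4) converges in law to $W$.

Suppose $G_\varphi(x,x)>0$ on $\Omega$. By compactness it is bounded away from zero, so the standardized process converges in law to $\varphi$ in $C(\Omega)$. The pointwise statement follows because $\varphi(x)\sim N(0,1)$. The uniform statement follows once we know that $\|\varphi\|_\infty$ has no atoms. This is known (Tsirelson (1975)), and here is a direct argument.

There is no atom at $0$, since $\varphi(x)\sim N(0,1)$. Fix $z>0$, write $\varphi=\sum_kU_kf_k$, and condition on the tail $\varphi_\kappa=\sum_{k>\kappa}U_kf_k$. If $\|\varphi_\kappa\|_\infty<z$, the convex function

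$$u\mapsto\Big\|\sum_{k\le\kappa}u_kf_k+\varphi_\kappa\Big\|_\infty,\qquad u\in\mathbb R^\kappa,$$

is below $z$ at the origin. It therefore equals $z$ at most once on each ray from the origin, so its level set at $z$ is Lebesgue null. Hence $\mathbb P(\|\varphi\|_\infty=z)\le\mathbb P(\|\varphi_\kappa\|_\infty\ge z)$, which tends to $0$ as $\kappa\to\infty$. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

Condition (C3) gives $h\to0$ and (C5) gives $K\to\infty$, so Lemma 1 applies. Let $\sigma e$ denote the vector with entries $\sigma(x_i)e_i$. By (A.4) and the linearity of $\Pi$,

$$n^{1/2}(\widehat m-\overline m)=n^{1/2}(\Pi m-m)+\sum_kX_{nk}(\Pi\phi_k-\phi_k)+\Pi(\sigma e).$$

*The bias.* By Lemma 1, Fact 1 and (C3),

$$n^{1/2}\|\Pi m-m\|_\infty\le Cn^{1/2}h^{d+1}\to0 .$$

*The field.* By Lemmas 1 and 2,

$$\mathbb E\Big\|\sum_kX_{nk}(\Pi\phi_k-\phi_k)\Big\|_\infty\le CA\sum_k\operatorname{dist}(\phi_k,\mathcal S).$$

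The $k$th term is at most $\|\phi_k\|_\infty$. It tends to $0$ by Fact 1, because $\phi_k$ is a uniform limit of polynomials. So the sum tends to $0$ by dominated convergence.

*The noise.* The $e_i$ are independent with mean $0$ and variance $1$. Put $e_i'=e_i\mathbf 1\{|e_i|\le b_N\}$. By (C5), with probability tending to one, $e_i'=e_i$ for all $i$. Since

$$|\mathbb Ee_i'|=\big|\mathbb E\,e_i\mathbf 1\{|e_i|>b_N\}\big|\le1/b_N,$$

(A.2) gives $\max_\ell|\sum_iw_{\ell i}\sigma(x_i)\mathbb Ee_i'|\le C/b_N\to0$.

For each $\ell$, the variables $w_{\ell i}\sigma(x_i)(e_i'-\mathbb Ee_i')$ are independent and centered. By (A.2), they are bounded by $Cb_N/K$ and their variances sum to at most $C/K$. There are $p\le CN$ values of $\ell$. For $0<\delta\le1$ and large $N$, Bernstein's inequality and a union bound give

$$\mathbb P\Big\{\max_\ell\Big|\sum_iw_{\ell i}\sigma(x_i)(e_i'-\mathbb Ee_i')\Big|>\delta\Big\}\le CN\exp(-c\delta^2K/b_N).$$

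This tends to $0$ because $b_N\log N=o(K)$. By (A.3), $\|\Pi(\sigma e)\|_\infty=o_p(1)$, which completes the proof of Theorem 2. ∎

By Theorems 1 and 2 and Slutsky's lemma, $n^{1/2}(\widehat m-m)$ also converges in law to $W$ in $C(\Omega)$. The two coverage statements of Section A.2 therefore hold for $\widehat m$. This is Corollary 1. ∎

### A.4 Proof of Proposition 1

The model of HL requires $|a_{jk}|\le C_aj^{\rho_a}$ for $j\ge1$, with $\rho_a<-1$. Their assumptions include the following.

- (A1)–(A3): $m\in W^{d+1,\infty}(\Omega)$, $\sigma$ is bounded, and $n=O(N^\theta)$ for some $\theta>0$.

- (A4): $\phi_k\in W^{d+1,\infty}(\Omega)$, and $\sum_{k>k_n}\|\phi_k\|_\infty=o(n^{-1/2})$ for some integers $k_n\uparrow\infty$.

- (A5): There are $\beta_1<1/2$, $\beta_2>0$, integers $I_n\ge1$, and arrays $(Z_{tk})$ and $(Z'_{t,i})$ of iid $N(0,1)$ variables such that, for a suitable numbering of the pixels and with probability tending to one,
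$$\max_{k\le k_n}\max_{-I_n<\tau\le n}\Big|\sum_{t=1-I_n}^\tau(\zeta_{tk}-Z_{tk})\Big|\le Cn^{\beta_1},\qquad\max_{t\le n}\max_{\tau\le N}\Big|\sum_{i=1}^\tau(\varepsilon_{t,i}-Z'_{t,i})\Big|\le N^{\beta_2}.$$

- (A6): (C2) holds, and $h^{-1}=N^\gamma d_N$, where $d_N+d_N^{-1}$ is at most a power of $\log N$ and, for some $r_1>0$,
$$\frac\theta{d+1}\Big(\frac2{r_1}+\frac12\Big)<\gamma<\frac12-\frac\theta2-\beta_2 .$$

Condition (C4) follows from (A4), the decay of the $a_{jk}$, and $|a_{0k}|\le1$.

For (C6), subtract the partial sum at $\tau=0$ from that at $\tau=n$ in the first bound of (A5). This gives $n^{-1/2}\sum_{t=1}^n(\zeta_{tk}-Z_{tk})=o_p(1)$ for each fixed $k$, and (C6) follows.

Condition (C2) is part of (A6). Condition (C3) holds because $\gamma(d+1)>\theta/2$.

For (C5), subtract consecutive partial sums in the second bound of (A5). With probability tending to one, $\max_{t,i}|\varepsilon_{t,i}-Z'_{t,i}|\le2N^{\beta_2}$. Also,

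$$\mathbb P\Big(\max_{t,i}|Z'_{t,i}|>N^{\beta_2}\Big)\le2nN\exp(-N^{2\beta_2}/2)\to0 .$$

So $\max_i|e_i|\le b_N:=3n^{1/2}N^{\beta_2}$ with probability tending to one. Finally, (A6) gives $\theta/2+\beta_2+2\gamma<1/2+\gamma<1$, and therefore

$$b_N\log N/K=O\big(N^{\theta/2+\beta_2+2\gamma-1}d_N^2\log N\big)\to0 .\qquad∎$$

## References

Bastian, P. and Kutta, T. (2026). Simultaneous inference for partially observed functional time series. arXiv:2606.31269.

Berger, M., Hermann, P. and Holzmann, H. (2023). From dense to sparse design: Optimal rates under the supremum norm for estimating the mean function in functional data analysis. arXiv:2306.04550.

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd edition. Wiley, New York.

Cai, L. and Hu, Q. (2024). From sparse to dense functional data: Phase transitions from a simultaneous inference perspective. arXiv:2401.17646.

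Cao, G., Yang, L. and Todem, D. (2012). Simultaneous inference for the mean function based on dense functional data. *J. Nonparametr. Stat.* **24**, 359–377.

Davydov, O. and Schumaker, L. L. (2002). On stable local bases for bivariate polynomial spline spaces. *Constr. Approx.* **18**, 87–116.

Degras, D. A. (2011). Simultaneous confidence bands for nonparametric regression with functional data. *Statist. Sinica* **21**, 1735–1765.

Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* **43**, 491–499.

Hu, Q. and Li, J. (2024). Statistical inference for mean function of longitudinal imaging data over complicated domains. *Statist. Sinica* **34**, 955–982.

Huang, J. Z. (2003). Local asymptotics for polynomial spline regression. *Ann. Statist.* **31**, 1600–1635.

Lai, M. J. and Schumaker, L. L. (1998). On the approximation power of bivariate splines. *Adv. Comput. Math.* **9**, 251–279.

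Lai, M. J. and Schumaker, L. L. (2007). *Spline Functions on Triangulations*. Cambridge University Press, Cambridge.

Li, J. and Yang, L. (2023). Statistical inference for functional time series. *Statist. Sinica* **33**, 519–549.

Phillips, P. C. B. and Solo, V. (1992). Asymptotics for linear processes. *Ann. Statist.* **20**, 971–1001.

Tsirelson, B. S. (1975). The density of the distribution of the maximum of a Gaussian process. *Theory Probab. Appl.* **20**, 847–856.

von Golitschek, M. and Schumaker, L. L. (2002). Bounds on projections onto bivariate polynomial spline spaces with stable local bases. *Constr. Approx.* **18**, 241–254.

Wang, Y., Wang, G., Wang, L. and Ogden, R. T. (2020). Simultaneous confidence corridors for mean functions in functional data analysis of imaging data. *Biometrics* **76**, 427–437.
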